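# Depth Raises the Price of the Lottery: About $m^L$ Winning Tickets Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Wu and Liu prune a deep network by replacing each layer with a convex combination of a few of its neurons. Their error bound is exponentially small in the number of neurons kept, with an exponent that depends on the network. We ask how many neurons are needed when only the depth $L$ and the number $m$ of data points are known. For fully connected ReLU networks of arbitrary width, we prove that the narrowest lossless subnetwork has worst-case width $(1+O(1/m))\,m^L$, uniformly in $L$. Three data points can already force $3^{L-2}$ neurons. At fixed depth and with bounded weights, we also prove that the best subnetwork of width $n$ has worst-case error $1/n$, up to logarithmic factors, for all $n\le(cm)^L$. Both lower bounds apply to every algorithm that selects and reweights neurons in this way, including those that optimize all layers jointly.

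## 1 Introduction

Structured pruning makes a network cheaper by deleting neurons and rescaling the remaining ones. Its guarantees usually bound the discrepancy between the pruned and original networks in terms of the number $n$ of neurons kept per layer. Sampling gives $O(n^{-1})$ (Barron, 1993; Liebenwein et al., 2020). Greedy forward selection gives $O(n^{-2})$ for over-parameterized two-layer networks (Ye et al., 2020a). The greedy local imitation of Ye, Wu and Liu (2020b) gives $O(\exp(-\lambda n))$ for deep networks.

However, $\lambda$ depends on the geometry of the particular network, so the last bound does not say how many neurons will suffice. With one hidden layer there is a simple answer: by Carathéodory's theorem, $m+1$ neurons reproduce the outputs on $m$ data points exactly. *What replaces $m+1$ in a deep network?*

One might expect $O(m)$. The loss imposes only $m$ equations at any depth, and different layers can cancel each other's errors. Moreover, $m$ neurons per layer do suffice if the weight matrices may be recomputed.

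We show that the answer is $m^L$, with asymptotically sharp constant $1$. Reweighting neurons is therefore exponentially weaker than refitting their connections. We also show that at fixed depth the sampling rate remains optimal, up to logarithms, until the width reaches order $m^L$. Table 1 summarizes the rates. The upper bounds use known arguments, and our contribution is the lower bounds.

| | Rate | Uniform over bounded networks | Lower bound |
|---|---|---|---|
| Ye et al. (2020a) | $O(n^{-2})$ | no | no |
| Ye, Wu and Liu (2020b) | $O(\exp(-\lambda n))$ | no | no |
| This paper | $\tilde\Theta(n^{-1})$ for $n\le(cm)^L$; $0$ for $n\ge2m^L$ | yes | yes |

*Table 1: Discrepancy at width $n$ and fixed depth. Here $\tilde\Theta$ hides powers of $\log n$.*

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\Omega_N$ for the probability simplex in $\mathbb R^N$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero entries. The symbol $\mathbb E_i$ denotes the uniform average over a finite index $i$. The letters $c,C$ denote positive absolute constants.

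## 2 Background and Method

**Problem Setup.** Consider a fully connected network with $L$ hidden layers of width $N$ and activation $\varphi$. A *subnetwork* is a tuple $A=(a^1,\dots,a^L)\in\Omega_N^L$. Starting from $h^0=x\in\mathbb R^{N_0}$ and $a^0_i=1/N_0$, it computes
$$
z^\ell_k=b^\ell_k+\sum_i a^{\ell-1}_iw^\ell_{ki}h^{\ell-1}_i,\qquad h^\ell_k=\varphi(z^\ell_k),\qquad f_A(x)=\sum_i a^L_iw^{L+1}_{1i}h^L_i .
$$
Its *width* is $\max_\ell\|a^\ell\|_0$. The original network $F$ has every $a^\ell$ uniform, and we denote its activations by $\bar h^\ell$. This is the model of Ye, Wu and Liu (2020b), with each neuron carrying its column of outgoing weights.

For a list of data points $x_1,\dots,x_m$, with repetitions allowed, the discrepancy is
$$
\mathbb D[f_A,F]=\mathbb E_j\big(f_A(x_j)-F(x_j)\big)^2 .
$$
We call $A$ *exact* if this vanishes. Let $T(m,L)$ be the least width of an exact subnetwork, in the worst case over ReLU networks with $L$ hidden layers and datasets of at most $m$ points. Both $N_0$ and $N$ are unrestricted.

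Statements about nonzero error need a normalization.

**Assumption 1.** The activation is $1$-Lipschitz with $\varphi(0)=0$. The biases vanish, and all weights and data coordinates lie in $[-1,1]$.

When hidden vectors are measured by $\|z\|/\sqrt N$, this implies the boundedness and Lipschitz assumptions of Ye, Wu and Liu with constant $1$. Let $\mathcal E(n,m,L)$ be the least discrepancy at width at most $n$, in the worst case over ReLU networks and datasets of at most $m$ points that satisfy Assumption 1.

### 2.1 Pruning with Backward Local Imitation

A layer only needs to imitate the inputs of those neurons in the next layer that survive. This suggests pruning from the output towards the input. Put $a^{L+1}=(1)$ and define the local discrepancy
$$
\bar{\mathbb D}_\ell(a)=\mathbb E_j\sum_k a^{\ell+1}_k\Big(\sum_i\big(a_i-\tfrac1N\big)w^{\ell+1}_{ki}\bar h^\ell_i(x_j)\Big)^2 .
$$

**Algorithm 1 (Backward Local Imitation).** For $\ell=L,\dots,1$:

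1. Initialize $a^\ell$ at the vertex of $\Omega_N$ that minimizes $\bar{\mathbb D}_\ell$.
2. Repeat $n-1$ times: replace $a^\ell$ by the minimizer of $\bar{\mathbb D}_\ell$ among the points $(1-\gamma)a^\ell+\gamma e_i$, where $i\in[N]$ and $\gamma\in[0,1]$.

**Theorem 1 (Upper Bounds).** Let $n_\ell=1+m+\dots+m^{L-\ell+1}$.

(a) For any activation, every network has an exact subnetwork with $\bar{\mathbb D}_\ell(a^\ell)=0$ and $\|a^\ell\|_0\le n_\ell$ for all $\ell$.

(b) Under Assumption 1, Algorithm 1 returns a subnetwork of width at most $n$ with $\mathbb D[f_A,F]\le L^2/n$.

The layer-wise procedure of Ye, Wu and Liu starts at the input instead. That order admits no analogue of (a), whether it uses local imitation or their global imitation, which minimizes $\mathbb D$ directly.

**Proposition 1.** For every $n$ there is a ReLU instance satisfying Assumption 1, with $L=2$ and $m=1$, in which $\mathbb D[f_A,F]\ge2^{-13}/n$ whenever $\|a^1\|_0\le n$ and the second layer is unpruned.

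By Theorem 1, the same instance has an exact subnetwork of width $3$. For local imitation with analytic activations, the widths $n_\ell$ are also the typical ones.

**Proposition 2.** Let $\varphi$ be real analytic on $\mathbb R$ and not a polynomial. Suppose that the data points are distinct and $N\ge n_1$. For almost all weights and biases, every subnetwork with $\bar{\mathbb D}_\ell(a^\ell)=0$ for all $\ell$ has $\|a^\ell\|_0\ge n_\ell$ for all $\ell$.

### 2.2 Global Imitation Also Needs $m^L$ Neurons

Proposition 2 gives no lower bound on $T(m,L)$, because an exact subnetwork may change every hidden activation. Our first main result shows that this freedom gains almost nothing in the worst case.

**Theorem 2 (Number of Winning Tickets).** For all $m\ge3$ and $L\ge2$,
$$
\Big(1-\frac2m\Big)^2m^L\ \le\ T(m,L)\ \le\ \Big(1-\frac1m\Big)^{-1}m^L .
$$

In the construction, each neuron should fire on exactly one data point. A typical neuron needs $m$ private neurons in the preceding layer to do so: one to excite it on that point, and one to silence it on each other point. The difficulty is to enforce these exponentially many conditions through only $m$ outputs.

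**Remark.** The lower bound is stable. For a fixed network, the subnetworks below a given width form a compact set, so their discrepancy has a positive minimum if none is exact. The bound therefore survives small perturbations of the weights, biases and data. For the same reason, it holds for any activation with $\varphi(tz)/t\to\mathrm{ReLU}(z)$ locally uniformly along some sequence of scales $t>0$, since $t$ can be absorbed into the parameters. Examples are softplus, GELU, SiLU, hard-swish and ReLU6.

The exponent $L$ also persists without the simplex constraint.

**Proposition 3.** Let $m\ge2L$, and allow arbitrary $a^\ell\in\mathbb R^N$. There is a ReLU instance with at most $m$ data points in which every exact subnetwork has width at least $(\lfloor m/L\rfloor-1)^L$.

### 2.3 The Error Decays Polynomially Until the Width Is Exponential

Theorem 2 leaves open whether much narrower subnetworks always have exponentially small error. Our second main result shows that they do not.

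**Theorem 3 (Optimal Rate).** There are absolute constants $c,C>0$ such that, for all $m,L\ge1$ and $1\le n\le(cm)^L$,
$$
\frac1n\Big(2+\frac{\log n}{L}\Big)^{-CL}\ \le\ \mathcal E(n,m,L)\ \le\ \frac{L^2}{n}.
$$

For fixed $L$, the worst-case error is thus $1/n$ up to logarithms, all the way to a width of order $m^L$. For $m\ge2$, it is zero at width $2m^L$.

The theorem also applies when the dataset has constant size. Taking $m_0=\lceil2/c\rceil$ gives
$$
\mathcal E(n,m_0,\lceil\log_2n\rceil)\ge n^{-O(1)}\qquad(n\ge2).
$$
So reaching discrepancy $\epsilon$ can require $\epsilon^{-\Omega(1)}$ neurons, even with bounded weights, a constant number of data points and depth $O(\log(1/\epsilon))$.

**Remark.** This is consistent with the exponential rate of Ye, Wu and Liu, which concerns a fixed network. It limits how uniform such a rate can be. If $cm\ge1$ and a bound $B\exp(-\lambda n)$ with $B\ge1$ holds for all networks under Assumption 1, then $\lambda=O\big((L\log m+\log B)/(cm)^L\big)$.

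## 3 Related Work

**Greedy Methods and Sparse Convex Combinations.** Algorithm 1 uses the forward steps of the local imitation of Ye, Wu and Liu (2020b), with a different layer order and norm. Its one-layer analysis is that of Jones (1992) and Barron (1993). Mirrokni et al. (2017) prove lower bounds for a single sparse convex combination. With one hidden layer, such bounds must stop at $m+1$ neurons. Theorem 3 continues to order $m^L$ and allows cancellation between layers.

**Representer Theorems.** The closest earlier results are upper bounds. Widths that grow by a factor of $m$ per layer appear in E and Wojtowytsch (2020) and Bartolucci et al. (2024), and Theorem 1(a) is the same recursion. Heeringa et al. (2025) obtain $m$ neurons per layer when the weights can be chosen anew. For minimizers of the loss with weight decay, Jacot et al. (2022) and Shenouda et al. (2024) obtain $O(m^2)$. Theorem 2 shows that the exponential recursion is optimal for reweighting a given network. We know of no earlier lower bound for this problem that grows with depth at fixed $m$.

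**Compression and Lottery Tickets.** Wang et al. (2025) compress layers by moment matching. Wang, Wang and Ziyin (2026) compress deep analytic networks to width $O(\log^{N_0}(1/\epsilon))$. They also work backwards, but they recompute the outgoing weights. Ferré et al. (2026) bound from below the initial width of a random shallow network that is pruned without reweighting, whereas we bound the width that must remain.

## 4 Conclusion

Lossless pruning of a depth-$L$ network on $m$ data points needs about $m^L$ neurons in the worst case. At fixed depth, the sampling rate is essentially optimal up to that scale. Our hard networks are constructed rather than trained, so training may give better bounds. We leave open the logarithmic factors in Theorem 3 and the rate between widths $(cm)^L$ and $m^L$.

## References

- A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
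- F. Bartolucci, E. De Vito, L. Rosasco, S. Vigogna (2024). Neural reproducing kernel Banach spaces and representer theorems for deep networks. arXiv:2403.08750.
- L. Devroye, L. Györfi, G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- W. E, S. Wojtowytsch (2020). On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.*
- D. Ferré, F. Giroire, F. Mallmann-Trenn, E. Natale (2026). Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234.
- T. J. Heeringa, L. Spek, C. Brune (2025). Deep networks are reproducing kernel chains. arXiv:2501.03697.
- A. Jacot, E. Golikov, C. Hongler, F. Gabriel (2022). Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. *NeurIPS*.
- L. Jones (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*
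- V. Koltchinskii, S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- L. Liebenwein, C. Baykal, H. Lang, D. Feldman, D. Rus (2020). Provable filter pruning for efficient neural networks. *ICLR*.
- V. Mirrokni, R. Paes Leme, A. Vladu, S. Wong (2017). Tight bounds for approximate Carathéodory and beyond. *ICML*.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- A. Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*.
- J. Shenouda, R. Parhi, K. Lee, R. Nowak (2024). Variation spaces for multi-output neural networks. *JMLR*.
- H.-Y. Wang, D. Luo, T. Poggio, I. Chuang, L. Ziyin (2025). A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504.
- H.-Y. Wang, M. Wang, L. Ziyin (2026). Width-independent compressibility of deep neural networks. arXiv:2608.21752.
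- M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans, Q. Liu (2020a). Good subnetworks provably exist: pruning via greedy forward selection. *ICML*.
- M. Ye, L. Wu, Q. Liu (2020b). Greedy optimization provably wins the lottery: logarithmic number of winning tickets is enough. *NeurIPS*.

## Appendix

The constructions use the following notation. Each hidden layer is divided into *units*. A unit $u$ has a rational *mass* $\pi_u>0$ and consists of $\pi_uN$ identical neurons. The masses in a layer sum to one and are equal unless specified. The width $N$ can be any multiple of their common denominator.

A subnetwork gives each unit a *multiplier* and a *signal*:
$$
\alpha_u=\pi_u^{-1}\sum_{i\in u}a_i,\qquad o_u=\alpha_uh_u .
$$
For input coordinates, $o^0_t=x_t$ and $\pi_t=1/N_0$. The original network has $\alpha\equiv1$. Except in Proposition 3, we have $\alpha\ge0$ and $\sum_u\pi_u\alpha_u=1$ in each layer.

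We specify each preactivation as an affine function of the preceding layer's signals. A coefficient $\beta$ on $o_u$ is realized by the weight $\beta/\pi_u$. If $r$ units in one layer have nonzero multipliers, the width is at least $r$.

### Technical Lemmas

**Lemma 1.** There is an absolute constant $C_0$, a power of two, with the following property. For every $R\ge1$ there is $W\in\{\pm1\}^{C_0R\times R}$ such that, for every $y\in\mathbb R^R$, at least $1/16$ of the rows satisfy $\langle W_k,y\rangle\ge\|y\|/2$.

**Lemma 2.** Let $d$ be odd, $V=\{\pm1\}^d$ and $M=2^d$. For $\omega,v\in V$, put $\psi_\omega(v)=\mathrm{ReLU}(\langle\omega,v\rangle+1)$. Then for every $\delta\in\mathbb R^V$,
$$
\mathbb E_v\big(\mathbb E_\omega\delta_\omega\psi_\omega(v)\big)^2\ge\frac{\|\delta\|^2}{2d^4M^2}.
$$

### Proof of Main Theorems

#### Proof of Theorem 1

Let $F_{[\ell]}$ be the network with layers $\ell,\dots,L$ pruned. Thus $F_{[L+1]}=F$ and $F_{[1]}=f_A$. Given $a^{\ell+1}$, put
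$$
\Psi_i=\big(w^{\ell+1}_{ki}\bar h^\ell_i(x_j)\big)_{k\in\operatorname{supp}a^{\ell+1},\ j\in[m]}.\tag{1}
$$

(a) By Carathéodory's theorem, $\mathbb E_i\Psi_i$ is a convex combination of at most $m\|a^{\ell+1}\|_0+1$ of these vectors. Take its coefficients as $a^\ell$. Then $\bar{\mathbb D}_\ell(a^\ell)=0$, and $F_{[\ell]}=F_{[\ell+1]}$ on the data. The claim follows from $n_{L+1}=1$ and $n_\ell=mn_{\ell+1}+1$.

(b) In the Hilbert norm that defines $\bar{\mathbb D}_\ell$, every $\Psi_i$ has norm at most $1$. Let $r_t$ be the local discrepancy after $t$ selections. Averaging over the selected index, with $\gamma=1/(t+1)$, gives
$$
r_1\le1,\qquad r_{t+1}\le\frac{t^2r_t+1}{(t+1)^2}.
$$
Hence $r_n\le1/n$.

Suppose pruning layer $\ell$ changes the next preactivations by $\Delta_k$. By Assumption 1, the output changes by at most $\sum_ka^{\ell+1}_k|\Delta_k|$. Jensen's inequality gives $\mathbb D[F_{[\ell]},F_{[\ell+1]}]\le1/n$. The triangle inequality for $\sqrt{\mathbb D}$ completes the proof. ∎

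#### Proof of Theorem 2

The upper bound follows from Theorem 1(a). For the lower bound, take $x_j=e_j\in\mathbb R^m$.

**Units.** Every unit has a *home* in $[m]$.

- Layer $L$ has one unit $k$ with home $k$, for each $k\in[m]$.
- Layer $L-1$ has a unit $(k,j)$ with home $j$, for each $k\ne j$. The unit $(j+1\bmod m,\,j)$ is the *guard* $\Gamma_j$. The other $m(m-2)$ units are *ordinary*.
- Each layer $\ell\le L-2$ has a guard $\Gamma_j$ with home $j$, for each $j$. It also has an ordinary unit $(u,j)$ with home $j$, for each ordinary $u$ in layer $\ell+1$ and each $j\in J(u)$.

Here $J(u)=[m]\setminus\{k,p\}$ if $u=(k,p)$ is in layer $L-1$, and $J(u)=[m]$ otherwise. Layer $1$ has at least $(m-2)^2m^{L-2}$ ordinary units.

**Weights.** A unit in layer $1$ has the input coordinate of its home as preactivation. In layers $2,\dots,L-1$, for guards and for ordinary units $u$ with home $p$, set
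$$
z_{\Gamma_j}=o_{\Gamma_j}-\Lambda\sum_{v:\ \mathrm{home}(v)\ne j}o_v,\qquad
z_u=o_{u^*}+\sum_{j\in J(u)\setminus\{p\}}\big(o_{\Gamma_j}-o_{(u,j)}\big).\tag{2}
$$
Here $u^*=\Gamma_p$ if $u$ is in layer $L-1$, and $u^*=(u,p)$ otherwise. The constant $\Lambda>0$ will be large. In layer $L$, set
$$
z_k=1+\sum_{(k',j):\ k'\ne k,\ j\ne k}o_{(k',j)}-m\sum_{j\ne k}o_{(k,j)}.\tag{3}
$$
The output is $\mathbb E_ko_k$.

By induction on the layer, every unit of the original network equals $1$ on its home point and $0$ on the other data points. In (3), the preactivation away from home is $1+(m-2)-m=-1$. Thus $F(x_j)=1/m$.

Three facts hold for every subnetwork, because all signals are nonnegative:

1. Multipliers and activations on the data are bounded in terms of $m$ and $L$ alone, since $\Lambda$ appears only with a negative sign.
2. Every guard vanishes away from its home, by induction from (2).
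3. The unit $(k,j)$ in layer $L-1$ vanishes at $x_k$, since all its positive inputs do.

Now let the subnetwork be exact. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below depend only on $m$ and $L$.

**Step 1: the last two layers.** By fact 3 and (3), $h^L_k(x_k)\ge1$. Exactness gives
$$
1=\sum_jf_A(x_j)=\mathbb E_k\Big[\alpha_k\sum_jh^L_k(x_j)\Big],
$$
while $\mathbb E_k\alpha_k=1$. Hence every $k$ with $\alpha_k>0$ has $h_k^L(x_j)=\mathbb I\{j=k\}$. The equations $f_A(x_j)=1/m$ then give $\alpha_j=1$ for all $j$, so this conclusion holds for every $k$.

The equality $h^L_k(x_k)=1$, together with fact 3, shows that all signals in layer $L-1$ vanish away from home. For $j\ne k$, the inequality $z^L_k(x_j)\le0$ now gives
$$
o_{(k,j)}(x_j)\ge1/m.\tag{4}
$$

**Step 2: the guards.** By (2), $o^{\ell+1}_{\Gamma_j}\le O(1)\,o^\ell_{\Gamma_j}$. So (4) implies that every guard has signal $\Omega(1)$ at its home. Its preactivation there is positive, and (2) yields
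$$
o_v(x_j)=O(1/\Lambda)\quad\text{for all }v\text{ in layers }1,\dots,L-2\text{ and }j\ne\mathrm{home}(v).\tag{5}
$$
By Step 1, the same bound holds in layer $L-1$.

**Step 3: the ordinary units.** We show by downward induction that every ordinary unit has signal $\Omega(1)$ at its home, once $\Lambda$ is large. The base case is (4).

Suppose this holds for $u$, with home $p$, in a layer other than the first. Fact 1 gives $\alpha_u=\Omega(1)$ and $z_u(x_p)=\Omega(1)$. By (5), $z_u(x_j)\le O(1/\Lambda)$ for $j\ne p$. For $j\in J(u)\setminus\{p\}$, equations (2) and (5) also give
$$
z_u(x_j)=o_{\Gamma_j}(x_j)-o_{(u,j)}(x_j)+O(1/\Lambda).
$$
Hence $o_{(u,j)}(x_j)=\Omega(1)$. If $p\in J(u)$, then $z_u(x_p)=o_{(u,p)}(x_p)+O(1/\Lambda)$, which gives the same conclusion for $(u,p)$.

Every ordinary unit in layer $1$ therefore has a positive multiplier. ∎

#### Proof of Theorem 3

The upper bound is Theorem 1(b). For the lower bound we use units called *checkers*, which have two roles. On one part of the data, a checker computes a feature from Lemma 2. On another part, it stays silent unless the preceding layer has been reweighted. Chains of *alarm* units carry any such response to the output.

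**Units.** Let $d$ be odd and larger than a suitable absolute constant. Use $V,M,\psi$ from Lemma 2. The number $\mu=\mathbb E_\omega\psi_\omega(v)=\mathbb E_v\psi_\omega(v)$ is independent of $v$ and $\omega$, and lies in $[1,d+1]$. Define the *phase* of a layer by $p(\ell)=\ell\bmod2$ for $\ell<L$, and $p(L)=2$.

There are $3d+9$ input coordinates:

- feature coordinates, indexed by $I=\{0,1,2\}\times\{0,\dots,d\}$;
- a checksum coordinate $*$ and a gate coordinate $\diamond$;
- four alarm coordinates $S_+,S_-,S_0,S_1$.

Put $G=3d+10$. Every hidden layer has one unit of mass $1/G$ for each coordinate. Layer $\ell$ also has $K_\ell=R_\ell M$ checkers, indexed by $(g,\omega)\in[R_\ell]\times V$, each of mass $1/(GK_\ell)$. Thus every coordinate unit has multiplier at most $G$, and the average checker multiplier in a layer is at most $G$.

Set $R_L=1$ and $R_\ell=K_{\ell+1}/C_0$. These are integers, and
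$$
K_\ell\le K_1=C_0(M/C_0)^L .
$$
For $1\le\ell<L$, take $W^\ell\in\{\pm1\}^{K_{\ell+1}\times R_\ell}$ from Lemma 1.

**Weights.** Define
$$
U^\ell=o^\ell_*-\sum_{t\in I}o^\ell_t,\qquad Y^\ell_g=\mathbb E_\omega o^\ell_{(g,\omega)}-\mu\,o^\ell_{(p(\ell),0)} .
$$
For $0\le\ell<L$, write $p=p(\ell+1)$. The preactivations in layer $\ell+1$ are as follows, with the terms in $Y$ omitted when $\ell=0$:
$$
\begin{aligned}
z_t&=o_t &&(t\in I\cup\{*,\diamond\}),\\
z_{S_\pm}&=o_{S_\pm}\pm U^\ell,\\
z_{S_q}&=o_{S_q}+\mathbb I\{p(\ell)\ne q\}\,\mathbb E_gY^\ell_g &&(q=0,1),\\
z_k&=o_{(p,0)}+\sum_{i=1}^d\omega_i\big(o_{(p,i)}-o_{(p,0)}\big)+\mathbb E_gW^\ell_{kg}Y^\ell_g-(2d+2)\,o_\diamond &&(k=(g',\omega)).
\end{aligned}
$$
The output is the sum of the four alarm signals in layer $L$ and the average checker signal in that layer. All these terms are nonnegative. We rescale to Assumption 1 in Step 4.

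**Data.** For $q\in\{0,1,2\}$ and $v\in V$, the *test point* $x(q,v)$ has value $1$ in coordinate $(q,0)$ and $1+v_i$ in coordinate $(q,i)$. Its checksum is the sum of these values, and its other coordinates vanish.

There are also $3d+7$ *calibration points*: $e_t+e_*+e_\diamond$ for $t\in I$, and $e_S$ for each alarm $S$. Repeat each of them $\lfloor M/(3d+7)\rfloor$ times. The dataset has at most $4M$ points.

In the original network, $U^\ell=0$ on all data. Induction on the layer gives the following values.

- On $x(q,v)$, all $Y_g^\ell$ and all alarms vanish. Checker $(g,\omega)$ in layer $\ell$ equals $\mathbb I\{p(\ell)=q\}\,\psi_\omega(v)$. So $F=0$ for $q=0,1$, and $F=\mu$ for $q=2$.
- On $e_t+e_*+e_\diamond$, we have $-\mu\le Y_g^\ell\le0$. The gate silences all checkers, and the alarms vanish. So $F=0$.
- On $e_S$, only the chain $S$ is active, and $F=1$.

**Claim.** There is an absolute constant $C_1$ such that every subnetwork with $\epsilon^2:=\mathbb D[f_A,F]\le d^{-C_1L}/K_1$ has width at least $31K_1/32$.

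Fix such a subnetwork and write $f=f_A$. We write $X\lesssim X'$ for $X\le d^{CL}X'$, where $C$ is absolute and independent of $C_1$. We write $\tilde O(X')$ for a quantity whose absolute value is $\lesssim X'$.

The multiplicities of the data imply that $|f-F|\lesssim\epsilon$ at every calibration point. They also imply that $\mathbb E_v(f-F)^2(x(q,v))\le4\epsilon^2$ for every $q$.

**Step 1: the alarms reach the output.** We have $f(e_S)=\prod_\ell\alpha_S^\ell$, and this is at least $1/2$ when $C_1$ is large. Every factor is at most $G$. So the product over any subset of the layers is at least $\kappa:=G^{-L}/2$.

The two chains $S_\pm$ satisfy
$$
h^{\ell+1}_{S_+}+h^{\ell+1}_{S_-}\ge\max\big\{|U^\ell|,\ o^\ell_{S_+}+o^\ell_{S_-}\big\}.
$$
The product of $\min(\alpha^\ell_{S_+},\alpha^\ell_{S_-})$ over any subset of the layers is at least $\kappa^2$. Therefore, on all data,
$$
|U^\ell(x)|\lesssim f(x)\qquad(0\le\ell<L).\tag{6}
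$$

Next let $x=x(q,v)$ with $q\in\{0,1\}$. Whenever $p(\ell)\ne q$, we have $o^\ell_{(p(\ell),0)}=0$, so $Y_g^\ell\ge0$. All increments to the chain $S_q$ are thus nonnegative. Averaging over the checkers $k$ of layer $\ell$, we obtain
$$
\mathbb E_ko^\ell_k(x)\lesssim f(x)\qquad\text{whenever }p(\ell)\ne q.\tag{7}
$$
For $\ell=L$, this follows directly from the definition of the output.

**Step 2: the coordinates have a common scale.** For $t\in I\cup\{*\}$, we have $o_t^\ell=\lambda_t^\ell x_t$, where $\lambda_t^\ell=\prod_{j\le\ell}\alpha_t^j\le G^L$. Put $\lambda_\ell=\lambda_*^\ell$ for $0\le\ell<L$, and $\lambda_L=1$. Applying (6) at $e_t+e_*+e_\diamond$ gives
$$
|\lambda_t^\ell-\lambda_\ell|\lesssim\epsilon\qquad(t\in I,\ 0\le\ell<L).\tag{8}
$$
For a checker $k$ in layer $\ell$, define $\delta^\ell_k=\lambda_{\ell-1}\alpha^\ell_k-\lambda_\ell$.

On $x(2,v)$, the checkers before layer $L$ vanish, and so do the alarms $S_0,S_1$. By (8), $|U^\ell|\lesssim\epsilon$ for $\ell<L$, so $o^L_{S_\pm}\lesssim\epsilon$. Also by (8), the last checkers have activations $\lambda_{L-1}\psi_\omega(v)+\tilde O(\epsilon)$. Hence
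$$
(f-F)(x(2,v))=\mathbb E_\omega\delta^L_{(1,\omega)}\psi_\omega(v)+\tilde O(\epsilon).\tag{9}
$$
Averaging over $v$ gives $|\lambda_{L-1}\mathbb E_k\alpha^L_k-1|\lesssim\epsilon$. For large $C_1$, it follows that $\lambda_{L-1}\ge1/(2G)$. Consequently $\kappa\le\lambda_\ell\le G^L$ for all $0\le\ell\le L$.

**Step 3: most checkers survive.** Call a checker *light* if its multiplier is below $\tau:=\kappa G^{-L}/2$. We prove by downward induction that
$$
\|\delta^\ell\|\lesssim K_\ell\,\epsilon,\qquad\text{and layer }\ell\text{ has at most }K_\ell/32\text{ light checkers}.\tag{10}
$$

The first assertion implies the second. Indeed, a light checker has $|\delta_k^\ell|\ge\kappa/2$, so the number of light checkers is $\lesssim K_\ell^2\epsilon^2\le d^{-C_1L}K_\ell$. For $\ell=L$, the first assertion follows from (9) and Lemma 2. The inductive step uses only the second assertion, so the implied constants do not accumulate.

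Let $\ell<L$, $q=p(\ell)$ and $x=x(q,v)$. Put $\eta(v)=\epsilon+f(x)$. Since $F(x)=0$, we have $\mathbb E_v\eta(v)^2\lesssim\epsilon^2$.

If $\ell\ge2$, then $p(\ell-1)\ne q$, so $\mathbb E_g|Y_g^{\ell-1}|\lesssim f(x)$ by (7). If $\ell=1$, this term is absent. In either case, (8) gives
$$
h^\ell_{(g,\omega)}(x)=\lambda_{\ell-1}\psi_\omega(v)+\tilde O(\eta(v)).
$$
Define $y(v)\in\mathbb R^{R_\ell}$ by $y_g(v)=\mathbb E_\omega\delta^\ell_{(g,\omega)}\psi_\omega(v)$. Using (8) again and $\mathbb E_k\alpha_k^\ell\le G$, we get $\mathbb E_g|Y^\ell_g-y_g(v)|\lesssim\eta(v)$. Since $p(\ell+1)\ne q$, the checkers of the next layer satisfy
$$
z^{\ell+1}_k(x)=R_\ell^{-1}\langle W^\ell_k,y(v)\rangle+\tilde O(\eta(v)).
$$

By Lemma 1 and the induction hypothesis, at least $1/32$ of these checkers are not light and satisfy $\langle W^\ell_k,y(v)\rangle\ge\|y(v)\|/2$. Therefore (7) gives
$$
\frac\tau{32}\Big(\frac{\|y(v)\|}{2R_\ell}-\tilde O(\eta(v))\Big)\le\mathbb E_ko_k^{\ell+1}(x)\lesssim f(x).
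$$
Thus $\|y(v)\|\lesssim R_\ell\,\eta(v)$. Applying Lemma 2 for each $g$ and summing yields
$$
\frac{\|\delta^\ell\|^2}{2d^4M^2}\le\mathbb E_v\|y(v)\|^2\lesssim R_\ell^2\epsilon^2 .
$$
This proves (10). The case $\ell=1$ is the Claim.

**Step 4: normalization and choice of $d$.** The network has no biases. All weights and data coordinates are at most $B=(2d+2)G$ in absolute value. Dividing them by $B$ ensures Assumption 1 and multiplies every discrepancy by $B^{-2(L+2)}=d^{-O(L)}$.

Given $n$, take the least admissible $d$ with $M\ge2C_0n^{1/L}$. Then $M\le C_2n^{1/L}$ for an absolute constant $C_2$, and $2n\le K_1\le C_2^Ln$. If $n\le(cm)^L$ with $c=1/(4C_2)$, the dataset has at most $m$ points.

By the Claim, every subnetwork of width at most $n$ has discrepancy at least $d^{-O(L)}/n$. Since $d=O(2+(\log n)/L)$, the theorem follows. ∎

#### Proof of Proposition 1

Take the single input $x=1$, and $R=2n$ first-layer units with preactivation $x$. Take $W$ from Lemma 1. The second layer has $C_0R$ units with
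$$
z_k=\tfrac12\,\mathbb E_i\big[(W_{ki}-\mathbb E_{i'}W_{ki'})\,o_i\big],
$$
and the output is $\mathbb E_ko_k$. Assumption 1 holds, and $F(1)=0$.

Put $y_i=(\alpha_i-1)/R$, so that $z_k=\langle W_k,y\rangle/2$. If at most $n$ first-layer multipliers are nonzero, then $\|y\|^2\ge1/n-1/R=1/(2n)$. With the second layer unpruned, Lemma 1 gives $f_A(1)\ge\|y\|/64$. ∎

#### Proof of Proposition 2

We use the following result (Pinkus, 1999, Theorem 5.1). If $\varphi$ is continuous and not a polynomial, and $\xi_1,\dots,\xi_m$ are distinct, then the vectors $(\varphi(\langle w,\xi_j\rangle+b))_{j\in[m]}$ span $\mathbb R^m$ as $w,b$ vary. A nonzero analytic function has a null zero set. By induction, the $m$ inputs to every layer are therefore distinct for almost all parameters.

Fix $\ell$, such inputs to layer $\ell$, and a set of $n_{\ell+1}$ neurons in the next layer. Restrict (1) to that set, so that $\Psi_i\in\mathbb R^r$ with $r=mn_{\ell+1}<N$. The vector $\Psi_i$ is an analytic function of the incoming weights, bias and outgoing weights of neuron $i$. Its range contains $0$ and spans $\mathbb R^r$. The preimage of any proper affine subspace is thus null.

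Fix $J\subset[N]$ with $|J|=r$, and choose $i\notin J$. Once the other parameters are fixed, the condition $\mathbb E_{i'}\Psi_{i'}\in\operatorname{aff}\{\Psi_{i'}:i'\in J\}$ confines $\Psi_i$ to a proper affine subspace. By Fubini's theorem, it holds only on a null set.

Outside finitely many such sets, $\|a^{\ell+1}\|_0\ge n_{\ell+1}$ and $\bar{\mathbb D}_\ell(a^\ell)=0$ imply $\|a^\ell\|_0\ge r+1=n_\ell$. Downward induction completes the proof. ∎

#### Proof of Proposition 3

Let $s=\lfloor m/L\rfloor-1$. The input coordinates are $S$, the pairs $(\ell,j)\in[L]\times[s]$, and the pairs $(\ell,0)$ for $1\le\ell<L$. Every layer has a unit with $z_t=o_t$ for each coordinate $t\ne S$, and an alarm unit $S$. Layer $\ell$ also has *tree units*, indexed by words in $[s]^{L-\ell+1}$.

Write $i(u)$ for the last letter of a word $u$. In layer $1$, set $z_S=x_S$ and $z_u=x_{(1,i(u))}$. In layer $\ell+1\ge2$, set
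$$
z_u=o_{(\ell+1,i(u))}+o_{(\ell,0)}-\sum_{j\in[s]}o_{uj},\qquad
z_S=o_S+\sum_{v\text{ tree}}o_v-s^{L-\ell}\sum_{j\in[s]}o_{(\ell,j)} .
$$
The output is the sum of the alarm and tree signals in layer $L$.

The data are $e_S$, the points $e_{(L,j)}$, and, for $\ell<L$, the points $e_{(\ell,0)}$ and $x_{\ell,j}=e_{(\ell,0)}+e_{(\ell,j)}$. There are $L(s+1)\le m$ of them. Direct evaluation gives $F(x_{\ell,j})=0$, and $F>0$ at the other points.

Consider an exact subnetwork with real multipliers.

- The point $e_S$ forces every alarm multiplier to be positive.
- The point $e_{(L,j)}$ forces tree unit $j$ in layer $L$ to have a positive multiplier.
- The point $e_{(\ell,0)}$ forces $\lambda_\ell:=o^\ell_{(\ell,0)}(e_{(\ell,0)})>0$, since otherwise all tree and alarm units vanish there.

Suppose that all tree units after layer $\ell$ have positive multipliers, but $\alpha_{uj}\le0$ in layer $\ell$. On $x_{\ell,j}$, the tree units before layer $\ell$ vanish, as do the units $uj'$ with $j'\ne j$. Hence $z_u\ge\lambda_\ell>0$, and so $o_u>0$.

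From layer $\ell+1$ onwards, all tree and alarm signals are nonnegative. The signals $o_{(\ell',j')}$ with $\ell'>\ell$ vanish. Therefore $f_A(x_{\ell,j})>0$, contradicting exactness. By downward induction, all $s^L$ tree units of layer $1$ have positive multipliers. ∎

### Proof of Technical Lemmas

#### Proof of Lemma 1

This is the standard small-ball argument (see Koltchinskii and Mendelson, 2015). Let $w$ be a uniform sign vector and $\|y\|=1$. Then $\mathbb E\langle w,y\rangle^2=1$ and $\mathbb E\langle w,y\rangle^4\le3$. The Paley–Zygmund inequality and symmetry give $\mathbb P(\langle w,y\rangle\ge1/2)\ge3/32$.

Draw $K=C_0R$ independent rows. Halfspaces in $\mathbb R^R$ have VC dimension $R+1$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) and Sauer's lemma, the probability that some halfspace has empirical frequency more than $1/32$ from its probability is at most
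$$
8\Big(\frac{eK}{R+1}\Big)^{R+1}e^{-K/2^{15}}\le8\big(e^2C_0^2\,e^{-C_0/2^{15}}\big)^R .
$$
For large $C_0$, this is less than $1$ for every $R$. ∎

#### Proof of Lemma 2

Write $d=2r+1$, $s(v)=\sum_iv_i$ and $\mathrm{Maj}=\operatorname{sign}(s)$. Since $s$ takes odd values,
$$
\rho:=\mathrm{ReLU}(s+1)=\tfrac12\big(1+s+\mathrm{Maj}+|s|\big).
$$
The function $\mathbb E_\omega\delta_\omega\psi_\omega$ is the convolution of $\delta$ and $\rho$ on the cube. By Parseval's identity, its mean square is at least $\min_S\hat\rho(S)^2\,\|\delta\|^2/M$. It suffices to show that $2|\hat\rho(S)|\ge2^{-r}/d^2$ for all $S\subseteq[d]$.

The Fourier coefficients of majority vanish on even sets. For $|S|=2j+1$ they equal $(-1)^j\beta_j$ (O'Donnell, 2014, Theorem 5.19), where
$$
\beta_j=4^{-r}\frac{\binom{2r}r\binom rj}{\binom{2r}{2j}}
=4^{-r}\frac{\binom{2j}j\binom{2r-2j}{r-j}}{\binom rj}\ge\frac{2^{-r}}{d^2}.
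$$
The inequality uses $\binom{2j}j\ge4^j/(2j+1)$ and $\binom rj\le2^r$.

For every even integer $t$, we have $|t+1|-|t-1|=\operatorname{sign}(t+1)+\operatorname{sign}(t-1)$. Taking $t=s-v_i$ shows that $\widehat{|s|}(S)=\widehat{\mathrm{Maj}}(S\setminus\{i\})$ for $i\in S$. Thus $2|\hat\rho(S)|$ is one of the numbers $\beta_j$ when $|S|\ge2$, and is at least $1$ when $|S|\le1$. ∎
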